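# Exact recovery from mixed pixels by non-negative underapproximation: band thresholds for noiseless images with randomly supported spectra

Claude

*Autonomous unpublished manuscript*

**Abstract.** Non-negative matrix underapproximation (NMU) decomposes a hyperspectral image one rank-one factor at a time. Gillis and Plemmons analyzed it for images with one material per pixel and left mixed pixels open. We prove that, with high probability, $\ell_1$-norm NMU recovers every abundance map and every spectrum exactly, one material per step, in a noiseless model that needs no pure pixel. The abundances are deterministic, subject to a balance condition and to bounds on how often materials occur together. Each of the $r$ spectra is nonzero in each band independently with probability $q$. The spectra have bounded dynamic range and satisfy a non-merging condition, which holds with high probability if $q$ stays below $1/2$ and the intensities are fixed in advance. Let pixels contain at most $s$ materials, and put $D=(1-q)^{-s}$. Up to polylogarithmic factors, $D(r+1/q)$ bands suffice. If factors supported on very few bands are excluded, $D/q$ bands suffice, which can be far fewer than $r$. Binary images give matching lower bounds, up to such factors. For generic intensities each step can be solved in polynomial time. The $\ell_2$-norm version can fail under the same assumptions. The polylogarithmic factors are large, so the results are asymptotic.

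## 1 Introduction

In the linear mixing model, a hyperspectral image with $m$ pixels, $n$ bands and $r$ materials is a matrix

$$M=UV^T=\sum_{k=1}^r u_kv_k^T ,$$

where $u_k\ge0$ is the abundance map of material $k$ and $v_k\ge 0$ is its spectrum. Non-negative matrix factorization (NMF) [1] looks for all these terms at once, and so needs to know $r$. NMU [2] looks for them one at a time. Starting from $R=M$, its $\ell_1$ version [3] minimizes $\|R-xy^T\|_1$ subject to $xy^T\le R$, that is, it solves

$$\max_{x\ge0,\;y\ge0}\ \|xy^T\|_1\quad\text{such that}\quad xy^T\le R. \tag{1}$$

It then replaces $R$ by $R-xy^T$ and repeats.

Gillis and Plemmons [3] showed that the NMU recursion eventually isolates each material when every pixel is pure and the successive residuals satisfy a condition on their zeros. For mixed pixels they gave experiments and asked for theoretical guarantees. Later work added sparsity and spatial priors [4, 5], but we know of no recovery guarantee for the recursion on mixed pixels. There are three difficulties:

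1. An optimal $x$ is a minimum of ratios, so it is a nonlinear function of the abundances. Unless a step is exact, the residual need not obey the mixing model.
2. Overlapping materials create large positive submatrices that belong to no single material.
3. Problem (1) is NP-hard, since it contains the maximum edge biclique problem [2].

We overcome all three for noiseless images with balanced, weakly overlapping abundance maps (Assumption 1) and randomly supported spectra of bounded dynamic range (Assumption 2). The bounds involve a parameter $\Lambda$, which is logarithmic in the size of the problem when the dynamic ranges are at most logarithmic.

In Sec. 2 we prove that $\ell_1$-NMU returns the true terms in order of decreasing mass. It needs $D(r+1/q)$ bands, up to a power of $\Lambda$, or only $D/q$ if very narrow factors are excluded. The one further condition is that merging materials should not pay. Up to a small margin, this is already necessary for pure images with materials of equal mass. In Sec. 3 we solve each step in polynomial time for generic intensities, and show that the $\ell_2$-norm can fail. This gives a rigorous reason for the preference for $\ell_1$ expressed in Ref. 3. In Sec. 4 we prove lower bounds on the number of bands.

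Other guarantees for NMF rely on pure pixels [6, 7] or on sufficiently scattered factors of full column rank [8]. We assume neither. In dictionary learning, non-negative sparse dictionaries [9] and binary expander dictionaries [10] have been recovered from randomly supported coefficients, and Ref. 11 treats partly adversarial supports. Those results concern other algorithms and say nothing about Eq. (1). The closest combinatorial results are the single-label clique theorems for random intersection graphs [12, 13]. They concern unweighted graphs in which every vertex is random. Here the pixels are deterministic, the fraction $1/D$ of zeros may tend to zero, and the values of a factor must be determined as well as its support.

Several tools are borrowed. Entries covered by a single term underlie the identifiability results of Ref. 14 and the decoder of Ref. 10. Lemma 2 combines the core extraction used for sunflowers [15] with a union bound over short samples, as in the container method [16].

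### 1.1 Notation

We write $[m]=\{1,\dots,m\}$ and $z_+=\max(z,0)$. Minima of vectors are entrywise. The sum $\|A\|_1$ of the entries of $A\ge0$ is its *mass*, and $\mu_k=\|u_kv_k^T\|_1$. For $u\ge0$ we put $\bar u=u/\|u\|_1$ and $u(S)=\sum_{i\in S}u_i$.

Let $I_k=\operatorname{supp}(u_k)\neq\emptyset$ and $J_k=\operatorname{supp}(v_k)$. We call $|I_k|$ the *area* of material $k$. The materials present in pixel $i$ and in band $j$ form the sets

$$\sigma_i=\{k:u_{ik}>0\},\qquad \tau_j=\{k:v_{jk}>0\}.$$

## 2 $\ell_1$-NMU in the Nonideal Case

### 2.1 Model

Fix an integer $t\ge2$. Constants in $O(\cdot)$ and $\Omega(\cdot)$ depend only on $t$. Let $s\ge1$ be an integer, let $0<q\le1-1/t$, and let $\Lambda$ be an integer, sufficiently large in terms of $t$. Throughout,

$$D=(1-q)^{-s},\qquad b=qn,\qquad \kappa=\Lambda^{-15t},\qquad mnrD\le e^{\Lambda}.$$

In particular, $qs\le\log D\le\Lambda$.

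**Assumption 1.** *The matrix $U\ge 0$ is deterministic and satisfies the following.*

1. *Every pixel contains at most $s$ materials.*
2. *For all $k,l$, including $k=l$, we have $\|u_k\|_\infty|I_l|\le\Lambda\max(\|u_k\|_1,\|u_l\|_1)$.*
3. *The number of pixels shared by two distinct materials is at most $\kappa$ times the larger of their areas. The number shared by $t$ distinct materials is at most $\kappa/(sD^3)$ times the largest of their areas.*

Item 2 holds, whatever the areas, if abundances are at most one and each material has mean abundance at least $1/\Lambda$ on its support. The second part of item 3 is vacuous if $s<t$. Item 3 limits each particular mixture and allows every pixel to be mixed.

**Assumption 2.** *The events $v_{jk}>0$ are independent and have probability $q$. The nonzero entries of $V$, called intensities, lie in $[1/\Lambda,1]$.*

Unless stated otherwise, the intensities may be chosen after the supports are drawn.

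Several materials can always be extracted together. Indeed, for $H\subseteq[r]$ and $d_k>0$,

$$\Big(\sum_{k\in H}d_ku_k\Big)\Big(\min_{k\in H}v_k/d_k\Big)^T\le M. \tag{2}$$

To measure such factors, define

$$\gamma(V)=\sup\Big\{\Big(\sum_{k\in H}d_k\Big)\big\|\min_{k\in H}\bar v_k/d_k\big\|_1\ :\ 2\le|H|\le2t\Lambda,\ d>0\Big\},$$

with $\gamma(V)=0$ if $r=1$. Rescaling $d_k$ by $\|v_k\|_1$ shows that, for $2\le |H|\le 2t\Lambda$, the factor in Eq. (2) has mass at most $\gamma(V)\max_{k\in H}\mu_k$.

If all $\mu_k$ are equal and $\gamma(V)>1$, some such factor is heavier than every true term, even in a pure image. Our *non-merging condition* is $\gamma(V)\le1-1/\Lambda$.

**Proposition 1.** *Under Assumption 2, suppose that $b\ge1/\kappa$, that $q\le1/2-1/\Lambda$, and that the intensities are fixed before the supports are drawn. Then $\gamma(V)\le1-1/\Lambda$ with probability at least $1-e^{-\Lambda}$.*

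*Proof.* For $1\le|H|\le2t\Lambda$ and $k\in H$, let $X_{H,k}$ be the sum of $v_{jk}$ over $j\in\bigcap_{l\in H}J_l$. Its variance is at most $b$. Bernstein's inequality gives

$$|X_{H,k}-\mathbb EX_{H,k}|\le\Lambda^2\sqrt b \tag{3}$$

except with probability $2e^{-\Lambda^4/3}$. There are $e^{O(\Lambda^2)}$ pairs $(H,k)$, so we may assume Eq. (3) for all of them.

Since $\mathbb EX_{H,k}=q^{|H|-1}\mathbb E\|v_k\|_1$ and $\mathbb E\|v_k\|_1\ge b/\Lambda$,

$$\Big(\sum_{k\in H}d_k\Big)\big\|\min_{k\in H}\bar v_k/d_k\big\|_1\le\sum_{k\in H}\frac{X_{H,k}}{\|v_k\|_1}\le|H|q^{|H|-1}+O(\Lambda^4\sqrt\kappa).$$

For $|H|\ge2$ the first term is at most $2q\le1-2/\Lambda$. ∎

### 2.2 Zeros of the Data Matrix

Put

$$\delta=\Lambda^{-3},\quad \ell=10\Lambda,\quad g=\lceil t/q\rceil,\quad \eta=(\delta/4)^t,\quad T=\lceil\Lambda^6D\rceil .$$

Let $\rho_1,\dots,\rho_m\subseteq[r]$ have size at most $s$, and let $h\in\{1,2,3\}$. A probability vector $\pi$ on $[m]$ is *$h$-diffuse* for these sets if

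$$\pi\{i:k\in\rho_i\}\le\delta,\qquad \pi\{i:|\rho_i\cap Z|\ge g\}\le\delta D^{-h} \tag{4}$$

for every $k$ and every union $Z$ of at most $2\ell$ of the sets. Define

$$\xi_{ij}=(1-q)^{-|\rho_i|}\,\mathbf 1[\rho_i\cap\tau_j=\emptyset].$$

**Lemma 1.** *Fix such sets, an $h$-diffuse $\pi$, and distinct bands $j_1,\dots,j_h$. Under Assumption 2, the sum $W=\sum_i\pi_i\xi_{ij_1}\cdots\xi_{ij_h}$ satisfies*

$$\mathbb P(|W-1|\ge1/2)\le e^{-8\Lambda}.$$

*Proof.* Let $p=(1-q)^h\ge t^{-3}$ and

$$\chi_k=p^{-1}\mathbf 1[k\notin\tau_{j_1}\cup\dots\cup\tau_{j_h}]-1 .$$

The $\chi_k$ are independent and centered, with $|\chi_k|\le t^3$ and $\mathbb E\chi_k^2\le3t^3q$. Telescoping the products gives

$$W-1=\sum_k\chi_kY_k,\qquad Y_k=\sum_{i:\,k\in\rho_i}\pi_i\prod_{l\in\rho_i,\ l<k}(1+\chi_l)\ge0 .$$

We first bound moments of the $Y_k$. Take up to $2\ell$ indices $i_1,i_2,\dots$ and subsets $\rho'_\nu\subseteq\rho_{i_\nu}$. Put $Z_\nu=\bigcup_{\nu'<\nu}\rho_{i_{\nu'}}$. Since $\mathbb E(1+\chi_l)^f=p^{1-f}$ for $f\ge1$,

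$$\mathbb E\prod_\nu\prod_{l\in\rho'_\nu}(1+\chi_l)\le\prod_\nu p^{-|\rho_{i_\nu}\cap Z_\nu|}.$$

Each factor on the right is at most $D^h$. If the intersection has fewer than $g$ elements, the factor is at most $(1-q)^{-3t/q}\le e^{3t^2}$. With $c=e^{3t^2}+1$, Eq. (4) therefore gives

$$\sum_i\pi_ip^{-|\rho_i\cap Z_\nu|}\le c,\qquad \sum_{i:\,k\in\rho_i}\pi_ip^{-|\rho_i\cap Z_\nu|}\le c\delta .$$

Expanding the powers and summing from the last index to the first yields

$$\mathbb EY_k^\ell\le(c\delta)^\ell,\qquad \mathbb E\Big(\sum_kY_k^2\Big)^\ell\le(c^2s\delta)^\ell .$$

In the second bound, each of the $\ell$ factors chooses an index $i$, then some $k\in\rho_i$, then an index $i'$ with $k\in\rho_{i'}$. These choices contribute $c$, $s$ and $c\delta$.

By Markov's inequality, outside an event of probability $(r+1)e^{-\ell}$, all $Y_k\le ec\delta$ and $\sum_kY_k^2\le ec^2s\delta$.

Freedman's inequality [17] states that a sum $F$ of martingale differences bounded by $\beta$ in absolute value, with total conditional variance $Q$, satisfies

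$$\mathbb P(|F|\ge z,\ Q\le Q_0)\le2\exp\big(-z^2/(2Q_0+2\beta z)\big).$$

Apply it to $\sum_k\chi_kY_k\mathbf 1[Y_k\le ec\delta]$, with $z=1/2$, $\beta=O(\delta)$ and $Q_0=O(qs\delta)=O(\Lambda^{-2})$. The total failure probability is at most $(r+1)e^{-10\Lambda}+2e^{-\Omega(\Lambda^2)}\le e^{-8\Lambda}$. ∎

Areas may differ widely, so we work one scale at a time. A *level* is a number $a\in\{|I_1|,\dots,|I_r|,m\}$. At level $a$, put

$$\sigma_i^a=\{k\in\sigma_i:|I_k|\le a\},\qquad a_1=\Lambda^{7t}\kappa a,\qquad a_0=\frac{a_1}{sD^2}.$$

If $|Z|\le2\ell s$, counting the $t$-subsets of $Z$ and using Assumption 1 gives

$$|\{i:|\sigma_i^a\cap Z|\ge g\}|\le\frac{\binom{|Z|}t}{\binom gt}\frac{\kappa a}{sD^3}\le\Big(\frac{e|Z|}{g}\Big)^t\frac{\kappa a}{sD^3}=O(\Lambda^{2t})\frac{\kappa a}{sD^3}. \tag{5}$$

The next lemma holds for all large sets of pixels simultaneously. This is needed because the support of an optimal factor depends on $V$.

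**Lemma 2.** *Under Assumptions 1 and 2, the following holds with probability at least $1-e^{-2\Lambda}$. At every level $a$, every set $S$ of at least $a_0$ pixels has a core $C$ with these properties:*

1. *$C$ consists of fewer than $t$ materials of area at most $a$, each present in at least $\eta|S|$ pixels of $S$.*
2. *For all but at most $T$ bands $j$, some $i\in S$ has $\sigma_i^a\cap\tau_j\subseteq C$.*

*Proof.* Write $S_C=\{i\in S:C\subseteq\sigma_i^a\}$ and start with $C=\emptyset$. While some $k\notin C$ lies in $\sigma_i^a$ for more than a fraction $\delta/4$ of $S_C$, add it to $C$. Throughout, $|S_C|\ge(\delta/4)^{|C|}|S|$. Since $\eta a_0>\kappa a/(sD^3)$, the process stops before $|C|=t$. This proves property 1.

Put $\rho_i=\sigma_i^a\setminus C$. The uniform distribution on $S_C$ satisfies Eq. (4) for $h=1$, with both right-hand sides divided by four. The first bound is the stopping rule. The second follows from Eq. (5) and $|S_C|\ge\eta a_0$, which give a probability $O(\Lambda^{-2t})/D$.

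Sample $T$ pixels independently from $S_C$. By Chernoff's bound, their empirical distribution violates a given inequality in Eq. (4) with probability at most $(e/4)^{\delta T/D}\le(e/4)^{\Lambda^3}$. There are $e^{O(\Lambda^2)}$ inequalities. Hence some sequence of $T$ pixels of $S$ has a 1-diffuse empirical distribution. So far nothing depends on $V$.

Now fix a level, a set $C$ with $|C|<t$, and any sequence of $T$ pixels that is 1-diffuse for the sets $\rho_i$. If $\tau_j$ meets $\rho_i$ for every pixel of the sequence, then $W=0$ in Lemma 1. The bands are independent, so this happens for at least $T$ bands with probability at most $n^Te^{-8\Lambda T}$. A union bound over levels, sets $C$ and sequences gives a failure probability of at most

$$(r+1)^{t+1}(mn)^Te^{-8\Lambda T}\le e^{-2\Lambda}.$$

This proves property 2. ∎

At level $a$, call an entry $(i,j)$ *clean for $k$* if $\sigma_i^a\cap\tau_j\subseteq\{k\}$. Since $\eta a_1>\kappa a$, the core of a set $S\subseteq I_k$ with $|S|\ge a_1$ contains no material other than $k$. This gives the following.

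**Corollary 1.** *On the event of Lemma 2, let $|I_k|\le a$, $S\subseteq I_k$ and $|S|\ge a_1$. Then all but at most $T$ bands have a clean entry for $k$ in some row of $S$.*

Call $k$ *prominent* at level $a$ if $|I_k|\le a$ and $\|\bar u_k\|_\infty\le\Lambda^3/a$. For a set $S$ of pixels or of bands, let $N(S)$ be its neighborhood in the bipartite graph of clean entries for $k$.

**Lemma 3.** *Under Assumptions 1 and 2, with probability at least $1-e^{-2\Lambda}$, the following hold at every level $a$ and for every prominent $k$.*

1. *With $\pi=\bar u_k$ and $\rho_i=\sigma_i^a\setminus\{k\}$, we have $1/2<W<3/2$ for all choices of at most three distinct bands. In particular, some pixel of $I_k$ is clean in all the chosen bands.*
2. *Every set $S$ of bands satisfies $\bar u_k(N(S))\ge|S|/(6(D+|S|))$.*

*Proof.* The two probabilities in Eq. (4) are at most $\Lambda^3\kappa$ and, by Eq. (5), $O(\Lambda^{2t+3})\kappa/D^3$. So $\pi$ is $h$-diffuse for $h=1,2,3$. Lemma 1 and a union bound prove item 1.

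For item 2, let $F_i=\sum_{j\in S}\xi_{ij}$, which is positive exactly on $N(S)$. Item 1 and $\xi_{ij}^2\le D\xi_{ij}$ give

$$\sum_i\pi_iF_i\ge\tfrac12|S|,\qquad \sum_i\pi_iF_i^2\le\tfrac32|S|(D+|S|).$$

The Cauchy–Schwarz inequality completes the proof. ∎

**Lemma 4.** *Under Assumptions 1 and 2, if $b\ge D/\kappa$, the following hold with probability at least $1-e^{-2\Lambda}$.*

1. *For all $i,j,k$, we have $|\sigma_i\cap\tau_j|\le10\Lambda$, $|\tau_j|\le2qr+10\Lambda$ and $b/2\le|J_k|\le2b$.*
2. *Let $k\notin Z$, where $|Z|<t$ or $Z=\sigma_i\setminus\{k\}$. Then at least $\frac b2(1-q)^{|Z|}$ bands $j\in J_k$ have $\tau_j\cap Z=\emptyset$.*
3. *Any $2t\Lambda$ of the sets $J_k$ have fewer than $T$ common bands.*

*Proof.* Items 1 and 2 follow from Chernoff's bounds and a union bound. In item 1 the means are at most $\Lambda$, $qr$ and $b$, respectively. In item 2 there are $e^{O(\Lambda)}$ counts, each of mean at least $t^{-t}/\kappa$. Item 3 fails with probability at most

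$$r^{2t\Lambda}(nq^{2t\Lambda})^T\le e^{2t\Lambda^2-\Lambda T}.\qquad∎$$

### 2.3 Rigidity of a Rank-One Factor

Raising $x$ above a true abundance map forces $y$ below the true spectrum on all neighboring clean bands, and conversely. If neighborhoods are large, the loss exceeds the gain.

**Lemma 5.** *Let $u,v$ be probability vectors and let $E\subseteq[m]\times[n]$ be a bipartite graph with neighborhoods $N(\cdot)$. Let $x,y\ge0$ satisfy $\|x\|_1,\|y\|_1\ge1$ and $x_iy_j\le u_iv_j$ on $E$. Put $X=\{i:x_i>u_i\}$ and $Y=\{j:y_j>v_j\}$. Suppose that $\alpha,\beta>0$ satisfy*

$$v(N(S))\ge\alpha|S|\ \ (S\subseteq X),\qquad u(N(S))\ge\beta|S|\ \ (S\subseteq Y),\qquad \alpha\beta>\|x\|_\infty\|y\|_\infty .$$

*Then $x=u$ and $y=v$.*

*Proof.* For $\theta>0$ let $S_\theta=\{i:x_i-u_i>\theta\|x\|_\infty\}$. If $j$ is a neighbor of $i\in S_\theta$ and $v_j>0$, then $y_j\le v_ju_i/x_i<(1-\theta)v_j$. Hence

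$$\|(v-y)_+\|_1=\int_0^\infty v\{j:y_j<(1-\theta)v_j\}\,d\theta\ge\alpha\int_0^\infty|S_\theta|\,d\theta=\frac{\alpha\|(x-u)_+\|_1}{\|x\|_\infty}.$$

Since $\|y\|_1\ge\|v\|_1$, the left-hand side is at most $\|(y-v)_+\|_1$. By symmetry,

$$\|(x-u)_+\|_1\ge\|(u-x)_+\|_1\ge\frac{\beta\|(y-v)_+\|_1}{\|y\|_\infty}.$$

As $\alpha\beta>\|x\|_\infty\|y\|_\infty$, all four norms of positive parts vanish. ∎

### 2.4 Recovery of All Rank-One Factors

Call $xy^T$ *broad* if $y$ has at least $\Lambda^8D$ nonzero entries. When $b\ge D/\kappa$, this is a small fraction of the support of a true spectrum, so the true terms are broad.

**Theorem 1.** *Let Assumptions 1 and 2 hold, with $n\ge\Lambda^{15t}D/q$. With probability at least $1-e^{-\Lambda}$, the following hold for all intensities with $\gamma(V)\le1-1/\Lambda$ and all nonempty $K\subseteq[r]$, where $R=\sum_{k\in K}u_kv_k^T$.*

1. *The optimal solutions of Eq. (1) among broad factors are exactly the heaviest terms $u_kv_k^T$, $k\in K$.*
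2. *If also $n\ge\Lambda^{15t}rD$, the same holds without the restriction to broad factors.*

*In either case, the corresponding recursion returns the $r$ true terms in order of decreasing mass, and its residual is zero after $r$ steps.*

*Proof.* Assume the events of Lemmas 2–4, which depend only on $U$ and the supports of $V$. Work at level $a=\max_{k\in K}|I_k|$. Put $w=\max_{k\in K}\|u_k\|_\infty$ and $\mu=\max_{k\in K}\mu_k$.

By Assumption 1, some $k\in K$ has $\|u_k\|_1\ge wa/\Lambda$. Lemma 4 gives $b/(2\Lambda)\le\|v_k\|_1\le2b$ for all $k$, and then

$$\mu\ge\frac{wab}{2\Lambda^2},\qquad \max_{i,j}R_{ij}\le10\Lambda w. \tag{6}$$

If $(i,j)$ is clean for $k\in K$, then $R_{ij}=u_{ik}v_{jk}$.

Let $xy^T\le R$ be broad with mass at least $\mu$. Write $A=\operatorname{supp}(x)$ and $B=\operatorname{supp}(y)$, so that $R>0$ on $A\times B$. For item 1 it suffices to show that $xy^T$ is a true term.

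*Step 1: no row carries much mass.* Each row of $R$ has mass at most $2swb$, and $2swb\,a_0<\mu$. Hence $|A|\ge a_0$, and $A$ has a core. All but $T$ bands of $B$ lie in $J_k$ for some $k$ in this core, so $|B|\le2tb$. By Eq. (6), each row of $xy^T$ carries a fraction $O(\Lambda^3/a)$ of its mass.

*Step 2: few materials cover almost all of $A$.* Let

$$H=\{k\in K:|A\cap I_k|\ge a_1\}.$$

For $k\in H$, a clean entry in a band outside $J_k$ is zero. Corollary 1 therefore gives $|B\setminus J_k|\le T$. If $|H|\ge2t\Lambda$, item 3 of Lemma 4 gives $|B|\le(2t\Lambda+1)T<\Lambda^8D$, a contradiction. So $|H|<2t\Lambda$.

Let $A'=A\setminus\bigcup_{k\in H}I_k$, and suppose that $|A'|\ge a_1/\eta$. Every material in the core of $A'$ occurs in at least $a_1$ pixels of $A'$. If it belonged to $K$, it would belong to $H$ and so be absent from $A'$. Thus the core is disjoint from $K$, and all but $T$ bands have a zero of $R$ in a row of $A'$. This again contradicts broadness. Hence

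$$|A'|<a_1/\eta=O(\Lambda^{10t}\kappa a). \tag{7}$$

*Step 3: only one material is involved.* For $k\in H$, let $d_k>0$ be the $\lceil a_1\rceil$-th largest of the ratios $x_i/u_{ik}$, $i\in I_k$. Then $x_i\le d_ku_{ik}$ for all but at most $a_1$ pixels of $I_k$. Corollary 1, applied to the $\lceil a_1\rceil$ pixels with the largest ratios, gives $y_j\le v_{jk}/d_k$ for all but at most $T$ bands.

Discard $A'$ and all these exceptional rows and columns. By Step 1 and Eq. (7), the discarded rows carry a fraction $O(\Lambda^{10t+3}\kappa)=O(\Lambda^{-7})$ of the mass. Since $|A|=O(\Lambda a)$, Eq. (6) shows that each column carries a fraction $O(\Lambda^4/b)$. The $O(\Lambda T)$ discarded columns thus carry a fraction $O(\Lambda^{11}\kappa)$.

In particular $H\ne\emptyset$. On the remaining entries, $xy^T$ is dominated by the factor in Eq. (2), so

$$\big(1-O(\Lambda^{-7})\big)\mu\le\Big\|\sum_{k\in H}d_ku_k\Big\|_1\,\big\|\min_{k\in H}v_k/d_k\big\|_1 .$$

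If $|H|\ge2$, the right-hand side is at most $\gamma(V)\mu\le(1-1/\Lambda)\mu$, which is impossible. So $H=\{k\}$, and the right-hand side equals $\mu_k$. We obtain

$$\mu_k\ge\mu/2,\qquad |A\setminus I_k|<a_1/\eta,\qquad |A|\le2a,\qquad |B|\le3b. \tag{8}$$

By Eq. (6), $\|u_k\|_1\ge wa/(8\Lambda^2)$, so $k$ is prominent.

*Step 4: the factor is exact.* Divide $xy^T$ by $\mu_k$, and scale its two vectors so that $\|x\|_1=\|y\|_1\ge1$. We apply Lemma 5 with $u=\bar u_k$, $v=\bar v_k$ and $E$ the clean entries for $k$. By Eqs. (6) and (8),

$$\|x\|_\infty\|y\|_\infty\le\frac{40\Lambda^3}{ab}. \tag{9}$$

Each band of $J_k$ has $v$-weight at least $1/(2\Lambda b)$. Let $S$ be a nonempty set of pixels.

* Suppose $|S|<a_0$. By Lemma 4, any one pixel has at least $b/(2D)$ clean bands in $J_k$. Thus $v(N(S))\ge1/(4\Lambda D)\ge|S|/(4\Lambda a_1)$.
* Suppose $|S|\ge a_0$, and let $C$ be its core. At least $t^{-t}b/2$ bands of $J_k$ avoid $C\setminus\{k\}$, and all but $T$ of them lie in $N(S)$. Thus $v(N(S))=\Omega(1/\Lambda)$.

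Together with Lemma 3, this allows us to take

$$1/\alpha=O\big(\Lambda(|X|+a_1)\big),\qquad 1/\beta=6(D+|Y|).$$

Here $|X|\le2a$ and $|Y|\le3b$ by Eq. (8), and one of these sets is much smaller. Indeed, no entry of $X\times Y$ is clean. If $|X\cap I_k|\ge a_1$, Corollary 1 gives $|Y|\le T=O(\Lambda^6\kappa b)$. Otherwise Eq. (8) gives $|X|\le2a_1/\eta$. In both cases,

$$\frac1{\alpha\beta}=O(\Lambda^{10t+1}\kappa ab)=O(\Lambda^{-9}ab).$$

By Eq. (9), Lemma 5 applies. The original factor is therefore $u_kv_k^T$, which proves item 1.

*Step 5: narrow factors.* Put $L=\max_{k\in K}\|u_k\|_1$, so that $\mu\ge Lb/(2\Lambda)$. Each column of $R$ has mass at most $(2qr+10\Lambda)L$. If $n\ge rD/\kappa$, a factor that is not broad has mass at most

$$\Lambda^8D(2qr+10\Lambda)L\le\Lambda^8(2+10\Lambda)\kappa bL<\mu .$$

This proves item 2. The statement about the recursion follows by induction, since each step deletes one index from $K$. ∎

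### 2.5 Spectra with a Common Continuum

Some zeros in $V$ are unavoidable in such a theorem. If $V>0$ and material $k$ occurs in a mixed pixel, then $u_k$ can be increased at that pixel without violating the constraint in Eq. (1). Strictly positive data are covered when the positivity comes from a common background.

**Corollary 2.** *In the setting of Theorem 1, suppose that every area is at most $\kappa m$. Let $M=u_0v_0^T+UV^T$, where $v_0\in[1/\Lambda,1]^n$, the vector $u_0\in[w_0/\Lambda,w_0]^m$ is deterministic, and $w_0\ge\max_{i,k}u_{ik}$. With probability at least $1-e^{-\Lambda}$, the unique optimal first factor is $u_0v_0^T$, and the conclusions of Theorem 1 hold for the next $r$ steps.*

*Proof.* Work at level $a=m$, and call $(i,j)$ clean if $\sigma_i\cap\tau_j=\emptyset$. Since $\|\bar u_0\|_\infty\le\Lambda/m$ and all areas are at most $\kappa m$, the proof of Lemma 3 applies to $\pi=\bar u_0$ and $\rho_i=\sigma_i$. Item 2 of Lemma 4 holds with $J_0=[n]$ and with $n$ in place of $b$, by the same proof. These two events add at most $2e^{-2\Lambda}$ to the failure probability $3e^{-2\Lambda}$ of Lemmas 2–4. Corollary 1 holds with $I_0=[m]$, since every set of at least $a_1$ pixels has an empty core.

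The background has mass at least $w_0mn/\Lambda^2$, and $M_{ij}\le11\Lambda w_0$. Any feasible factor at least as heavy as the background therefore satisfies Eq. (9) after normalization, with $mn$ in place of $ab$. Step 4, with $k=0$ and $n$ in place of $b$, shows that it equals $u_0v_0^T$. ∎

For example, suppose the rows of $U$ sum to one and the physical spectra are $v_k+c_kv_0$ with $c_k\in[1/\Lambda,1]$. Then $u_0=Uc$ satisfies the hypothesis with $w_0=1$.

## 3 Algorithm and Choice of the Norm

### 3.1 Algorithm for $\ell_1$-Norm Minimization

In this model, one round of the closed-form alternating updates of Ref. 3 suffices if it is started from the right vector. The following algorithm tries polynomially many starting vectors.

**Algorithm Seeded-NMU**

**Require:** a nonzero residual $R\ge0$.

1. **for** every pixel $i_0$ and all bands $j_0\ne j_1$ with $R_{i_0j_0}>0$ **do**
2. &emsp;$S\leftarrow\{i:R_{ij_0}>0,\ R_{ij_1}R_{i_0j_0}=R_{ij_0}R_{i_0j_1}\}$;
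3. &emsp;$y_j\leftarrow\min_{i\in S}R_{ij}/R_{ij_0}$ for all $j$;
4. &emsp;$x_i\leftarrow\min_{j:\,y_j>0}R_{ij}/y_j$ for all $i$;
5. **end for**
6. **return** the heaviest of the matrices $xy^T$ (the heaviest broad one, in case 1 of Theorem 1).

**Theorem 2.** *Assume the hypotheses and the event of Theorem 1, including $\gamma(V)\le1-1/\Lambda$. For all intensities outside a set of Lebesgue measure zero, Seeded-NMU solves each step of the corresponding recursion to global optimality, using $O(m^2n^3)$ exact arithmetic operations and comparisons.*

*Proof.* There are at most $mn^2$ candidates. Each is feasible and costs $O(mn)$ operations. By Theorem 1, it suffices to show that a heaviest term $u_kv_k^T$ of $R=\sum_{l\in K}u_lv_l^T$ is a candidate.

By Eq. (6), $k$ is prominent. Choose distinct $j_0,j_1\in J_k$ and, by Lemma 3, a pixel $i_0\in I_k$ that is clean in both. The equality in line 2 reads

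$$\sum_{l\in K\setminus\{k\}}u_{il}\,(v_{j_1l}v_{j_0k}-v_{j_0l}v_{j_1k})=0.$$

As a polynomial in the intensities, the left-hand side is identically zero only if no material of $K\setminus\{k\}$ in pixel $i$ is present in band $j_0$ or $j_1$. Exclude the zero sets of the finitely many nonzero polynomials of this form.

Then $S\subseteq I_k$ and $R_{ij_0}=u_{ik}v_{j_0k}$ on $S$. Also, $S$ contains every pixel of $I_k$ that is clean in $j_0$ and $j_1$. Every ratio in line 3 is at least $v_{jk}/v_{j_0k}$. Equality holds at a pixel of $I_k$ that is clean in $j_0$, $j_1$ and $j$, and Lemma 3 provides one. So $y=v_k/v_{j_0k}$.

By Lemma 4, every pixel has a clean band in $J_k$. Hence line 4 gives $x=v_{j_0k}u_k$. ∎

### 3.2 Failure of the $\ell_2$-Norm

Theorem 1 is false for the Frobenius norm, even with one mixed pixel per material. Arrange the materials in pairs. Give each pair one pixel with abundances $1/2$ and $1/2$, and give each material at least $1/\kappa$ pure pixels of abundance one. Assumption 1 holds with $s=2$ and $t=3$.

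**Proposition 2.** *In this image, let $k$ and $l$ be paired, with $J_k\cap J_l\ne\emptyset$. Then $(u_k,v_k)$ is not a local minimizer of $\|M-xy^T\|_F^2$ subject to $x,y\ge0$ and $xy^T\le M$.*

*Proof.* Let $i$ be the shared pixel. Multiply $u_{ik}$ by $1+z$, and divide $v_{jk}$ by $1+z$ for $j\in J_k\setminus J_l$. This is feasible for small $z>0$.

In row $i$, the positive residuals on $J_k\cap J_l$ decrease linearly in $z$, and the other residuals are unchanged. The other rows of $I_k$ had zero residual, so they add only a term of order $z^2$ to the objective. The objective therefore decreases. ∎

For $q=1/3$, say, all paired spectra intersect with probability at least $1-re^{-n/9}$. Then no true term can be the first $\ell_2$ factor.

## 4 Number of Spectral Bands

Section 4.2.1 of Ref. 3 raises the question of how few bands NMU needs. We now show that the bounds of Theorem 1 have the right order. Call an image *regular* if $U$ and $V$ are binary, every pixel contains exactly $s$ materials, and all materials have the same area $a=ms/r$.

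**Theorem 3.** *For a regular image satisfying Assumptions 1 and 2, each of the following holds with probability at least $1-e^{-\Lambda}$.*

1. *If $D\ge\Lambda^2$ and $n\le D/(\Lambda q)$, every nonzero true term can be enlarged in one row while remaining below $M$.*
2. *If $\Lambda^{15t}D/q\le n\le rD/\Lambda^2$, no true term solves Eq. (1) for $R=M$.*
3. *If $r\ge2$, $n\ge\Lambda^{15t}D/q$ and $q\ge1/2+1/\Lambda$, no true term is optimal for $R=M$, even among broad factors.*

*Proof.* For item 1, Chernoff's bound gives $|J_k|\le D/(2t)$ for all $k$, except with probability $re^{-D/(2t)}$. Every material is prominent at level $a$. By Lemma 3, each band is clean for a fraction at most $\frac32(1-q)^{s-1}\le3t/(2D)$ of $I_k$. So some $i\in I_k$ has no clean band in $J_k$. Then $M_{ij}>u_{ik}v_{jk}$ for all $j\in J_k$, and $u_{ik}$ can be increased.

For item 2, Lemma 4 gives

$$\mu_k\le2ab=\frac{2mn\,qs}{r}\le\frac{2mD}{\Lambda}.$$

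If $D<4$, the heaviest column of $M$ is a feasible factor of mass at least $rab/(2n)\ge\Lambda^2ab/8>2ab$.

Suppose $D\ge4$. The fraction of zeros in a column has mean $1/D$, so it is at most $2/D$ with probability at least $1/2$. Except with probability $e^{-n/16}$, at least $n/4$ columns have this property. Choose $\lfloor D/4\rfloor\ge D/8$ of them. At least $m/2$ rows are positive in all the chosen columns. The all-ones matrix on this rectangle is feasible and has mass at least $mD/16>2mD/\Lambda$.

For item 3, the estimate in Eq. (3) is valid for any $q$. It gives $\mu_k\le a(b+\Lambda^2\sqrt b)$ and $|J_1\cap J_2|\ge qb-\Lambda^2\sqrt b$. The factor $(u_1+u_2)\min(v_1,v_2)^T$ is feasible and broad, and its mass $2a|J_1\cap J_2|$ exceeds every $\mu_k$. ∎

The restriction $D\ge\Lambda^2$ in item 1 costs only a power of $\Lambda$. For smaller $D$, the bound $D/q$ is within a factor $\Lambda^2$ of $1/q$, and each spectrum vanishes entirely with probability at least $1-qn$.

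For regular images with $q$ below $1/2$, there are thus three regimes, up to powers of $\Lambda$:

| Number of bands | Behavior of $\ell_1$-NMU |
|---|---|
| $n\ll D/q$ | True terms are not maximal, or vanish |
| $D/q\ll n\ll rD$ | A narrow spurious factor wins, but NMU over broad factors is exact |
| $n\gg D(r+1/q)$ | Unrestricted NMU is exact |

Item 3 also shows that the constant $1/2$ in Proposition 1 cannot be increased.

**Remark 1.** Here is a regular image without pure pixels. Let $s\ge2$ and let $p\ge sD^3/\kappa$ be prime. Index the materials by $[s]\times\mathbb F_p$ and the pixels by $\mathbb F_p^2$. Pixel $(c_0,c_1)$ contains the materials $(z,c_0+c_1z)$ for $z\in[s]$. Each material has area $p$ and two materials share at most one pixel, so Assumption 1 holds with $t=2$.

Take $q=1/(4s)$, so that $D\le4/3$. For large $p$ we may take $\Lambda=O(\log r)$. By Proposition 1 and Theorem 1, NMU over broad factors recovers all $r=sp$ materials from $O(s\log^{30}r)$ bands with high probability. For fixed $s$, the non-negative rank of $M$ is then far below $r$, so an NMF of minimum rank cannot return the materials.

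## 5 Summary and Further Work

For noiseless images with balanced, weakly overlapping abundance maps and randomly supported, non-merging spectra of bounded dynamic range, $\ell_1$-NMU extracts one true material per step once there are enough bands. Every pixel may be mixed, and the number of materials need not be known. We determined the required number of bands up to powers of $\Lambda$, gave a polynomial-time algorithm for generic intensities, and showed that the $\ell_2$-norm does not have the same guarantee.

The exponents of $\Lambda$ are too large for the bounds to apply to images of practical size, and we have not tried to optimize them. The model also excludes the unstructured positive spectra used in the synthetic experiment of Ref. 3, for which the true terms are not maximal and recovery can only be approximate. That case, and the propagation of noise through the recursion, remain open.
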